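# The computational price of a variable budget in robust combinatorial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study min-max combinatorial optimization problems whose budget of uncertainty depends on the cardinality of the solution, as proposed by Poss. For a concave budget, a problem with $n$ variables reduces to $O(n^2)$ deterministic problems. We ask how far this overhead can be reduced for the square-root budget derived from the probabilistic bound of Bertsimas and Sim. We prove that $\Omega(n^2)$ calls to a black-box solver are necessary, even if the solver accepts cardinality constraints. Under the Strong Exponential Time Hypothesis, the robust minimum $s$–$t$ cut in a digraph with $n$ arcs requires time $n^{3-o(1)}$, which is tight for polynomially bounded integer costs. Under the minimum-weight 4-clique hypothesis, no general method turns a dynamic program of size $\tau$ into a robust algorithm with time $O(n^{2-\delta}\tau)$, even if the budget is rounded up to an integer. The shortest path problem with non-negative costs escapes the quadratic overhead. We give an exact randomized algorithm with time $\tilde O(n^{8/3})$ for every concave budget, and a lower bound of $n^{5/2-o(1)}$ for the square-root budget under the minimum-weight 5-clique hypothesis.

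*Keywords:* Combinatorial optimization; Robust optimization; Variable budgeted uncertainty; Dynamic programming; Lower bounds.

## 1. Introduction

Consider a feasibility set $X\subseteq\{0,1\}^n$, nominal costs $\bar c\ge0$ and deviations $\hat c\ge0$. An adversary with budget $g$ can raise the cost of a solution $x$ by
$$T_g(\hat c,x)=\max\Big\{\sum_i\xi_i\hat c_ix_i:\ 0\le\xi_i\le1,\ \sum_i\xi_i\le g\Big\}.$$
In the model of Bertsimas and Sim (2003), $g$ is a constant. Poss (2013a,b) replaces it by a non-negative, non-decreasing function $\gamma$ of the cardinality $\|x\|$, which gives
$$CO^\gamma\quad\equiv\quad\min_{x\in X}\ \mathrm{val}(x),\qquad \mathrm{val}(x)=\bar c^Tx+T_{\gamma(\|x\|)}(\hat c,x).$$
We denote the optimal cost by $z$. The basic example is
$$\alpha(k)=K\sqrt k .$$
With $K^2=-2\ln\epsilon$, the cost $\mathrm{val}(x)$ bounds the Value-at-Risk of $x$ at level $\epsilon$ under independent, symmetric, bounded perturbations. Throughout, $K^2$ is an arbitrary fixed positive rational.

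Let $CO$ denote linear minimization over $X$, and let $CO^\le_k$ be the same problem with the constraint $\|x\|\le k$. A constant budget is handled with $n+1$ problems $CO$, a number that Lee and Kwon (2014) roughly halve. Poss (2013b) shows that $n+1$ problems also suffice when $\gamma$ is affine. For general $\gamma$ he uses $n(n+1)$ problems $CO_k^\le$. When $CO$ is solved by dynamic programming in time $\tau$, he states the bounds $O(n^{3/2}\tau)$ for integer-valued budgets of order $\sqrt n$ and $O(n^{5/2}\tau)$ for real-valued ones.

A direct enumeration, recalled in Section 2.1, has overhead $O(n^2)$. We know of no earlier lower bound that separates the budget $\alpha$ from a constant budget. Nor do we know of an exact shortest path algorithm that improves on the enumeration by a polynomial factor.

### 1.1. Contributions and structure of the paper

Table 1 summarizes our results. For graph problems, $n$ is the number of arcs, $V$ is the node set, and parallel arcs are allowed. The notation $\tilde O$ hides logarithmic factors.

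**Table 1: Complexity of $CO^\gamma$.**

| Description of $X$ | Budget | Enumeration | This paper | Hypothesis |
|---|---|---|---|---|
| Solver for $CO$ or $CO^\le_k$ | $\alpha$ | $O(n^2)$ calls | at least $\Omega(n^2)$ calls | none |
| Directed $s$–$t$ cuts | $\alpha$ | $n^{3+o(1)}$ | at least $n^{3-o(1)}$ | SETH |
| Dynamic program, $\tau=n^{2+o(1)}$ | $\alpha$, $\lceil\alpha\rceil$ | $O(n^2\tau)$ | at least $n^{2-o(1)}\tau$ | 4-clique |
| $s$–$t$ paths, acyclic, depth $O(\sqrt n)$ | $\alpha$ | $O(n^{5/2})$ | at least $n^{5/2-o(1)}$ | 5-clique |
| $s$–$t$ paths, any digraph | concave | $\tilde O(\lvert V\rvert n^2)$ | at most $\tilde O(\lvert V\rvert n^{5/3})$ | none |

The lower bounds on time are stated as reductions from two problems.

* In *3-orthogonal vectors*, we are given three lists of $N$ binary vectors of dimension $d=\lceil\log^2N\rceil$. We must decide whether one can pick a vector from each list so that the coordinatewise product is zero. The Strong Exponential Time Hypothesis (SETH) excludes time $O(N^{3-\delta})$ for every $\delta>0$ (Williams, 2005).
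* In *minimum-weight $r$-clique*, we are given a complete $r$-partite graph with $N$ vertices per part and polynomially bounded non-negative integer edge weights. We must find the least weight of an $r$-clique. The corresponding hypothesis excludes time $O(N^{r-\delta})$ for every $\delta>0$; see Saha et al. (2024).

These reductions run on a word RAM and also apply to randomized algorithms. They produce polynomially bounded non-negative integer costs, and they only require $z$ to be computed within $1/3$. The upper bound for cuts refers to the same setting. The other upper bounds are exact and count arithmetic operations on reals.

The closest lower bounds concern other problems. Krauthgamer and Trabelsi (2018) prove a cubic bound for all-pairs maximum flow in sparse digraphs under SETH. Kociumaka and Polak (2023) prove conditional optimality of Bellman–Ford, using a hop bound to force two indices to agree. Saha et al. (2024) prove a quadratic bound for partially dynamic shortest paths, using the updates to enumerate two vertices of a 4-clique. We borrow these last two ideas. In robust optimization, a lower bound on the size of universal candidate sets is known for min-max-min problems with a constant budget (arXiv:2612.32152).

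Our lower bounds all rest on the fact that one variable budget can perform two independent equality tests, one through the cardinality and one through the largest deviations. Section 2 proves this. Sections 3, 4 and 5.1 derive the lower bounds, and Section 5.2 gives the faster shortest path algorithm.

## 2. Main properties

### 2.1. Enumeration

Bertsimas and Sim (2003) show that
$$T_g(\hat c,x)=\min_{\theta\in\{0,\hat c_1,\dots,\hat c_n\}}\Big(g\theta+\sum_i(\hat c_i-\theta)^+x_i\Big).\tag{1}$$
Write $[n]=\{1,\dots,n\}$. For $j\in[n]$, let $\gamma^0_j+\gamma^1_jk$ be the affine function of $k$ that agrees with $\gamma$ at $j-1$ and $j$. A concave $\gamma$ is the minimum of these functions on $\{0,\dots,n\}$. Hence
$$z=\min_{\theta,\,j}\Big(\theta\gamma_j^0+\min_{x\in X}\sum_i\big(\bar c_i+(\hat c_i-\theta)^++\theta\gamma^1_j\big)x_i\Big).\tag{2}$$

A *dynamic program of size $\tau$* is an acyclic digraph with $\tau$ arcs and two nodes $s,t$. Each arc is labeled by a variable or is a dummy arc, and no variable appears twice on an $s$–$t$ path. The solutions in $X$ are the label sets of the $s$–$t$ paths.

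The following baseline is immediate from the work of Bertsimas and Sim and of Poss.

**Proposition 1.** *If $\gamma$ is concave, $CO^\gamma$ reduces to $n(n+1)$ problems $CO$. If $X$ is given by a dynamic program of size $\tau$ and $\|x\|\le h$ on $X$, then $CO^\gamma$ can be solved in time $O(nh\tau)$ for every $\gamma$.*

*Proof.* The first claim is (2). For the second, fix $\theta$ in (1) and add the cardinality to the state. One pass, in time $O(h\tau)$, gives the best solution of each cardinality. □

### 2.2. Two equality tests

From now on $N$ is sufficiently large and $r\ge2$ is a constant. An *$r$-counter* for $\gamma$ consists of integers $n_i(k)$ and reals $q_i(k)$, for $i\in[r]$ and $k\in[N]$, such that
$$D(k_1,\dots,k_r)=\gamma\Big(\sum_in_i(k_i)\Big)-\sum_iq_i(k_i)$$
is zero when $k_1=\dots=k_r$ and at least $N^{-2}$ otherwise. The next lemma is proved in the appendix.

**Lemma 1.** *(i) For every integer $\kappa\in[N,N^{5/4}]$, the function $\alpha$ has an $r$-counter with $n_i(k)=\kappa+k$.*

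*(ii) The function $\lceil\alpha\rceil$ has a 2-counter with all $n_i(k)=\Theta(N)$.*

Fix one of these counters and write
$$\gamma\Big(\sum_in_i(k)\Big)=p(k)+1+\rho(k),\qquad p(k)\in\mathbb Z,\quad 0\le\rho(k)<1 .$$
Then $0\le p(k)=o(N)$. In case (i), we also have $p(k+1)-p(k)\in\{0,1\}$.

The counter provides the first test. For the second, give each variable an integer *level* in $\{0,\dots,\Lambda\}$, and designate some variables of level $\Lambda$ as *absorbers*. They will consume all but $1+\rho(k)$ units of the budget. Given positive integers $M$ and $W$, with $M$ a multiple of 12, set
$$\hat c_i=\Theta+M\cdot\mathrm{level}(i),\qquad \Theta=N^2\big(W+M\Lambda(N+2)\big),\qquad U=r+\Lambda+1 .$$

We consider solutions $x$ that come with indices $k_1,\dots,k_r\in[N]$ and numbers $\mu_1,\nu\in[0,\Lambda]$ such that:

1. $\|x\|=\sum_in_i(k_i)$, and $x$ contains exactly $p(k_1)$ absorbers;
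2. the highest level $\mu$ among the other variables of $x$ is attained at least twice, and $\mu_1\le\mu$.

For such a solution, define
$$R=\sum_i\lfloor\Theta q_i(k_i)\rfloor+M\Lambda p(k_1)+\lfloor M\rho(k_1)\rfloor\mu_1+M\nu,\qquad P=T_{\gamma(\|x\|)}(\hat c,x)-R.\tag{3}$$
Our constructions subtract $R$ through the nominal costs, so that $P$ acts as a penalty.

**Lemma 2.** *If the $k_i$ are not all equal, then $P\ge W$. If they are equal, then $P\ge M(\mu-\nu)$. If they are equal and $\mu_1=\nu=\mu$, then $0\le P\le U-1$.*

*Proof.* Let $g=\gamma(\|x\|)$. Since $g\le\|x\|$, the adversary spends its whole budget on $x$. Thus $T_g(\hat c,x)=\Theta g+M\,T_g(\mathrm{level},x)$. Without the floors in (3), $P$ would equal
$$\Theta D(k_1,\dots,k_r)+M\big(T_g(\mathrm{level},x)-\Lambda p(k_1)-\rho(k_1)\mu_1-\nu\big).\tag{4}$$
The floors add a number between $0$ and $r+\Lambda$.

If the $k_i$ differ, (4) is at least $\Theta N^{-2}-M\Lambda(N+2)=W$. If they all equal $k$, then $D=0$ and $T_g(\mathrm{level},x)=\Lambda p(k)+(1+\rho(k))\mu$. In that case (4) equals $M\big(\rho(k)(\mu-\mu_1)+\mu-\nu\big)$, which gives the remaining claims. □

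Two constructions below use *pools*, with $\Lambda=N$. A pool has $O(N)$ variables:

* two variables of each level $a\in[N]$, $N$ absorbers and $O(N)$ fillers of level 0, all with nominal cost 0;
* $O(\log N)$ pairs of variables of level 0, where pair $j=0,1,\dots$ has nominal costs $0$ and $2^j$.

By choosing one variable from each pair, we obtain any prescribed non-negative integer cost in a polynomial range, with a fixed number of variables.

## 3. Sequence of deterministic problems

### 3.1. Black-box algorithms

Suppose that $\bar c$ and $\hat c$ are known and that $X$ is accessible only through a solver. A call specifies any $c\in\mathbb R^n$ and any bound $k$. It returns an optimal solution of $CO^\le_k$ or reports infeasibility. The next result shows that the $n(n+1)$ calls of Poss (2013b, Corollary 1) are optimal up to a constant factor.

**Theorem 1.** *Every randomized algorithm that returns an optimal solution of $CO^\alpha$ with probability at least $2/3$ makes $\Omega(n^2)$ calls in the worst case.*

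*Proof.* Use Lemma 1(i) with $r=2$ and $\kappa=N$. Let $M=W=12U$ and take two disjoint pools.

For $u=(a,k)\in[N]^2$ and $i\in\{1,2\}$, build a vector $y_i(u)$ in pool $i$. It contains the two variables of level $a$ and one variable from each cost pair. If $i=1$, it also contains $p(k)$ absorbers. Fillers bring its cardinality to $N+k$.

For $u=(a,k_1)$ and $u'=(a',k_2)$, let
$$x(u,u')=y_1(u)+y_2(u'),\qquad\mu_1=a,\qquad\nu=(a+a')/2 .$$
Here $\mu=\max(a,a')$, and $R$ splits as a sum of integers $R_1(u)+R_2(u')$. Choose the cost pairs so that $y_i(u)$ has nominal cost $C-R_i(u)$, for a large common integer $C$. Then $\mathrm{val}(x(u,u'))=2C+P$. By Lemma 2, $P<U$ if $u=u'$, and $P\ge6U$ otherwise.

Let $X_0=\{x(u,u'):u\ne u'\}$ and $X_u=X_0\cup\{x(u,u)\}$. The unique robust optimum over $X_u$ is $x(u,u)$. Say that a call *reveals* $u$ if $x(u,u)$ satisfies its cardinality bound and is strictly cheaper than every point of $X_0$ that does. On $X_u$, the solver can answer every other call as it would on $X_0$.

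No call reveals two different indices $u,u'$. Indeed, $x(u,u')$ and $x(u',u)$ both have the average cardinality of $x(u,u)$ and $x(u',u')$, so they would satisfy the bound. The identity
$$x(u,u')+x(u',u)=x(u,u)+x(u',u')$$
then contradicts the strict inequalities between the costs.

A deterministic algorithm limited to $q$ calls therefore behaves as on $X_0$ for all but $q$ of the sets $X_u$. It is correct on at most $q+1$ of these $N^2$ sets. Averaging over the random choices of a randomized algorithm gives $q+1\ge2N^2/3$. The construction uses $O(N)$ variables, and unused variables can be added to reach any given $n$. □

### 3.2. The minimum cut problem

We now show that the quadratic overhead persists for an explicit problem. Let $X$ consist of the sets of arcs leaving a node set $S$, where $s\in S$ and $t\notin S$.

**Theorem 2.** *For directed $s$–$t$ cuts with polynomially bounded integer costs, the optimal cost of $CO^\alpha$ can be computed within $1/3$ in randomized time $n^{3+o(1)}$. If it can be so computed in time $O(n^{3-\delta})$, with $0<\delta\le1$, then 3-orthogonal vectors can be solved in time $\tilde O(N^{3-\delta})$.*

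*Proof.* For the upper bound, round the coefficients $\gamma_j^0,\gamma_j^1$ in (2) to $O(\log n)$ bits. After scaling, each of the $O(n^2)$ cut problems has polynomially bounded integer capacities. It can therefore be solved in time $n^{1+o(1)}$ (Chen et al., 2022).

For the reduction, let $A_j(a)$, $B_j(k)$ and $V_j(e)$ be the $j$-th coordinates of the vectors numbered $a,k,e$ in the three lists. We use Lemma 1(i) with $r=2$ and take $\Lambda=N$. We identify each node with its indicator of membership in $S$. A *rigid* arc $(u,v)$ has a nominal cost so large that no optimal cut contains it; it imposes $u\le v$. We consider only cuts without rigid arcs. Levels are 0 unless stated otherwise.

*Chains.* A chain is a path $s=v_0,v_1,\dots,v_N=t$, with rigid arcs imposing $v_1\ge\dots\ge v_{N-1}$. A cut crosses it at exactly one position. The *value* of an increasing chain is $1+\sum_{h=1}^{N-1}v_h$, and that of a decreasing chain is $N-\sum_{h=1}^{N-1}v_h$. Take two increasing chains with values $a,k_1$ and two decreasing chains with values $a',k_2$. Complete the graph as follows.

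* Double the path arcs of the chains $a$ and $a'$. Give each of them the level equal to the value of its chain when it is cut.
* Add an arc $(v_h,t)$ for each inner node of the chain $k_1$, and make it an absorber if $p(h+1)>p(h)$. Exactly $k_1-1$ of these arcs are cut.
* Add an arc $(s,v_h)$ for each inner node of the chain $k_2$. Exactly $k_2-1$ of these arcs are cut.
* For each further node $v$ introduced below, add $(s,v)$ and $(v,t)$. Exactly one of the two is cut.
* Let $\kappa$ be $N$ plus the number of further nodes. Add parallel arcs $(s,t)$, of which $p(1)$ are absorbers, so that each cut has $2\kappa+k_1+k_2$ arcs.

Lemma 2 applies with $\mu=\max(a,a')$, $\mu_1=a$ and $\nu=(a+a')/2$.

*Available cost terms.* Up to an additive constant, non-negative nominal costs can express any function of one chain value and any linear function of the further nodes.

They can also express $-\beta uv$ for nodes $u,v$ and $\beta\ge0$. To do so, add a further node $w$ with $w\le u$, $w\le v$ and cost $-\beta w$. The value of $w$ affects neither the cardinality nor the levels of the cut, so $w=uv$ is optimal.

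For a function $F$ from $[N]$ to $\{0,1\}$ or to $\{0,-1\}$, put
$$\langle F\rangle_a=F(a)-a+a',\qquad\langle F\rangle_k=F(k_1)-k_1+k_2 .$$
Both have absolute value at most $N$. Since $F(a)-a$ is non-increasing in $a$, both are affine in the chain nodes with non-positive coefficients. Hence, for a further node $u$, any positive multiple of $u\langle F\rangle_a$ or $u\langle F\rangle_k$ can be expressed with $O(N)$ nodes.

*Costs.* Introduce nodes $u_j,y_j$ for $j\in[d]$ and $o_e$ for $e\in[N]$. Impose $o_e\le u_j$ whenever $V_j(e)=1$, and define
$$\pi=-U\sum_eo_e+UN\sum_j\Big(u_j\langle A_j\rangle_a+y_j\langle-A_j\rangle_a+y_j-y_ju_j\Big).\tag{5}$$
We have $|\pi|\le\Pi:=UN(1+d(2N+1))$. Set $M=12\Pi$, and introduce nodes $y'_i$ for $0\le i\le\log_2M$.

Let $Y$ consist of all nodes $y_j$ and $y_i'$. Each $y\in Y$ has a target $F_y:[N]\to\{0,1\}$. The target of $y_j$ is $1-B_j(k)$, and that of $y'_i$ is bit $i$ of $\lfloor M\rho(k)\rfloor$. Set $H=\Pi+2MN$, $W=H(1+2N|Y|)$ and
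$$E=\Big(\lfloor M\rho(k_1)\rfloor-\sum_i2^iy_i'\Big)a+H\sum_{y\in Y}\Big(y+2y\langle-F_y\rangle_k+F_y(k_1)\Big).$$
In $-R+\pi+E$, the product $\lfloor M\rho(k_1)\rfloor a$ cancels. Every remaining term is available and has integer coefficients. We can thus choose the nominal costs so that
$$\mathrm{val}(x)=C+P+\pi+E$$
for a known constant $C$. The graph has $O(N\log^2N)$ arcs, so $\kappa\le N^{5/4}$. All costs are polynomially bounded.

*Analysis.* The first term of $E$ is at least $-2MN$. If $k_1\ne k_2$, then
$$P+\pi+E\ge W-\Pi-2MN-2NH|Y|=0 .$$
Suppose that $k_1=k_2=k$. Then $P\ge0$, and the summand of $y$ in $E$ equals $|y-F_y(k)|$. If some $y$ misses its target, $P+\pi+E\ge H-\Pi-2MN=0$. Otherwise $E=0$. If in addition $a\ne a'$, then $P+\pi\ge M/2-\Pi\ge0$.

In the remaining case, $a=a'$ and $0\le P\le U-1$. The $j$-th bracket in (5) equals $u_jA_j(a)$ if $B_j(k)=1$, and $(1-u_j)(1-A_j(a))$ if $B_j(k)=0$. It can always be made zero. It can be made zero with $u_j=1$ exactly when $A_j(a)B_j(k)=0$. A non-zero bracket gives $\pi\ge0$. Therefore the minimum of $\pi$ is $-U$ times the number of indices $e$ such that $A_j(a)B_j(k)V_j(e)=0$ for all $j$.

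It follows that $z\le C-1$ if an orthogonal triple exists, and $z\ge C$ otherwise. □

## 4. Dynamic programming

The bound $O(n^{3/2}\tau)$ of Poss (2013b, Theorem 7 and Table 1) rests on a min-max recursion over states and remaining budgets, equation (26) of that preprint. The recursion lets an earlier arc depend on the budget spent on later arcs, so it can underestimate $z$.

For example, take budget 1 and two parallel arcs with $(\bar c,\hat c)=(1,0)$ and $(0,2)$, followed by one arc with $(\bar c,\hat c)=(0,1)$. Both paths have robust cost 2. At the middle state, the recursion gives 0 with no budget and 1 with one unit. It then returns $\max(1,\,0+1)=1$.

The next theorem shows that any other method achieving $O(n^{3/2}\tau)$ would solve minimum-weight 4-clique in time $\tilde O(N^{7/2})$.

**Theorem 3.** *Let $\gamma=\alpha$ or $\gamma=\lceil\alpha\rceil$, and let $0<\delta\le1$. If $CO^\gamma$ can be solved in time $O(n^{2-\delta}\tau)$ for all dynamic programs, then minimum-weight 4-clique can be solved in time $\tilde O(N^{4-\delta})$.*

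*Proof.* Denote the vertices of the four parts by $a,k,e,f\in[N]$. Let $w(\cdot,\cdot)\le\omega$ be the edge weights. Take a 2-counter from Lemma 1, with $\kappa=N$ in case (i). Set $\Lambda=N$ and $M=W=12U(6\omega+1)$.

The state graph has nine stages, with $N$ nodes in each intermediate layer. Its links are as follows, where a starred node is a copy of the node with the same index.

| Stage | Links | Special variables | Weight |
|---|---|---|---|
| 1 | $s\to a_1$ | two of level $a_1$ | 0 |
| 2 | $a_1\to k_1$ | | $w(a_1,k_1)$ |
| 3 | $k_1\to k_1^*$ | $p(k_1)$ absorbers, and fillers | 0 |
| 4 | $k_1^*\to e$ | | $w(k_1,e)$ |
| 5 | $e\to e^*$, one for each $a_2$ | two of level $a_2$ | $w(a_2,e)$ |
| 6 | $e^*\to f$ | | $w(e,f)$ |
| 7 | $f\to f^*$, one for each $a_3$ | two of level $a_3$ | $w(a_3,f)$ |
| 8 | $f^*\to k_2$ | | $w(k_2,f)$ |
| 9 | $k_2\to t$ | fillers | 0 |

Each stage has its own pool. Each link is a separate path, labeled by its special variables and by one variable from each cost pair. The stages other than 3 and 9 contribute a fixed number $O(\log N)$ of variables. We can therefore choose the fillers so that $\|x\|=n_1(k_1)+n_2(k_2)$.

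Let $\mu_1=a_1$ and $\nu=(a_1+a_2+a_3)/3$. Then $R$ is a sum of integers, each determined by a single link. Encode in each link $U$ times its weight, minus its share of $R$, plus a common constant that makes the result non-negative. An $s$–$t$ path of total weight $w$ now has robust cost $C+P+Uw$, for a known $C$.

If $k_1\ne k_2$, or if $a_1,a_2,a_3$ are not all equal, Lemma 2 gives $P\ge M/3>U(6\omega+1)$. Otherwise $0\le P\le U-1$, and $w\le6\omega$ is the weight of the clique $\{a_1,k_1,e,f\}$. Every clique arises in this way. If $w^*$ is the minimum clique weight, then
$$Uw^*\le z-C\le Uw^*+U-1,\tag{6}$$
so an estimate of $z$ within $1/3$ determines $w^*$.

Stages 3 and 9 have $N$ links of length $O(N)$. Each other stage has at most $N^2$ links of length $O(\log N)$. Thus $n=\Theta(N)$ and $\tau=O(N^2\log N)$. □

The theorem also holds in the exact format of Poss (2013b, equation (25)). It suffices to replace each state by a path of dummy arcs, with one of its entering arcs attached to each node of that path. This gives $O(\tau)$ states with at most two choices each.

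## 5. The shortest path problem

### 5.1. Lower bound

The proof of Theorem 3 uses each variable on many arcs. In the shortest path problem, each arc is a separate variable, and we obtain the following bound.

**Theorem 4.** *Let $0<\delta\le1$. Suppose that $CO^\alpha$ can be solved in time $O(n^{5/2-\delta})$ for acyclic digraphs whose $s$–$t$ paths have $O(\sqrt n)$ arcs. Then minimum-weight 5-clique can be solved in time $\tilde O(N^{5-2\delta})$.*

Proposition 1 solves these instances in time $O(n^{5/2})$.

*Proof.* Denote the vertices of the five parts by $a,b,k,e,f\in[N]$, with edge weights at most $\omega$. Use Lemma 1(i) with $r=4$ and $\kappa=N$. Set $\Lambda=9N^2$, $M=12U(10\omega+1)$ and $W=M(N+1)$.

A *counting link* from $u$ to $u^*$ is a path $u=v_0,v_1,\dots,v_N$ with an exit arc $(v_k,u^*)$ for each $k\in[N]$. Choosing exit $k$ uses $k+1$ arcs. The graph starts with a path of $4N-16$ arcs from $s$ to a node $s'$, and continues as follows.

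| Stage | Links | Form | Weight |
|---|---|---|---|
| 1 | $s'\to a_1$ | one arc | 0 |
| 2 | $a_1\to a_1^*$ | counting link, exit $k_1$ | $w(a_1,k_1)$ |
| 3 | $a_1^*\to b$ | two arcs in series, level $8Na_1+b$ | $w(a_1,b)$ |
| 4 | $b\to b^*$ | counting link, exit $k_2$ | $w(b,k_2)$ |
| 5 | $b^*\to e$ | one arc | $w(b,e)$ |
| 6 | $e\to e^\circ$, one for each $a_2$ | two arcs in series, level $8Na_2$ | $w(a_2,e)$ |
| 7 | $e^\circ\to e^*$ | counting link, exit $k_3$ | $w(k_3,e)$ |
| 8 | $e^*\to f$ | one arc | $w(e,f)$ |
| 9 | $f\to f^\circ$, one for each $a_3$ | two arcs in series, level $8Na_3$ | $w(a_3,f)$ |
| 10 | $f^\circ\to f^*$ | counting link, exit $k_4$ | $w(k_4,f)$ |
| 11 | $f^*\to b'$ | one arc | $w(b',f)$ |
| 12 | $b'\to t$, one for each $a_4$ | two arcs in series, level $8Na_4+b'$ | 0 |

The absorbers are $p(1)$ arcs of the initial path, together with the arcs $(v_h,v_{h+1})$ of stage 2 for which $h\ge1$ and $p(h+1)>p(h)$. All remaining arcs have level 0. The graph has $n=\Theta(N^2)$ arcs. Every $s$–$t$ path has $4N+\sum_ik_i\le8N$ arcs, of which $p(k_1)$ are absorbers. Put
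$$\mu_1=8Na_1+b,\qquad\nu=2N(a_1+a_2+a_3+a_4)+(b+b')/2 .$$
If the $a_i$ are not all equal, then $\mu\ge8N\max_ia_i\ge\nu+N$. If they are equal, then $\mu-\nu=|b-b'|/2$.

In $R$, replace the term $\lfloor M\rho(k_1)\rfloor b$ by $\lfloor M\rho(k_2)\rfloor b$. This changes nothing when $k_1=k_2$, and it changes $R$ by at most $MN$ otherwise. Each term is now determined by the route taken in a single stage. Assign nominal costs as in Theorem 3, placing the cost of each route on its last arc.

By Lemma 2, a path has robust cost at least $C+M/2$ unless all $k_i$ agree, all $a_i$ agree and $b=b'$. The paths on which they agree correspond to the 5-cliques, and they satisfy $0\le P\le U-1$. The table counts each of the ten clique edges once, so (6) holds again. □

### 5.2. A faster algorithm

In a general digraph, (2) takes time $\tilde O(|V|n^2)$, which can be cubic in $n$. In contrast with Theorem 2, this can be improved.

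**Theorem 5.** *Let $\gamma$ be concave and non-decreasing, and let $\bar c,\hat c\ge0$. A randomized algorithm finds, with high probability, an optimal $s$–$t$ path for $CO^\gamma$ in $\tilde O(|V|n^{5/3})$ arithmetic operations.*

We process the values of $\theta$ in blocks and cut the paths at randomly sampled nodes. The sampling goes back to Ullman and Yannakakis (1991), and Chakraborty et al. (2010) use it for parametric shortest paths. The difficulty is that many arc weights change within a block. We handle this by restricting the slopes that an optimal path can have. The argument is a version, with additive slack, of the divide-and-conquer search in monotone matrices (see Aggarwal et al., 1987).

We may assume that the graph is connected, so $|V|\le n+1$. Number the arcs so that $\hat c_1<\dots<\hat c_n$. Ties are removed by an infinitesimal perturbation, and an optimal path for the perturbed instance remains optimal by continuity. For a walk $Q$, counting arcs with multiplicity, let
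$$w_\theta(Q)=\sum_{i\in Q}\big(\bar c_i+(\hat c_i-\theta)^+\big),\qquad\eta_\theta(Q)=|\{i\in Q:\hat c_i>\theta\}| .$$
Except at finitely many points, the derivative of $w_\theta(Q)$ in $\theta$ is $-\eta_\theta(Q)$.

Let $B=\lceil n^{1/3}\rceil$. Halve $[n]$ recursively until each interval has at most $B$ elements. The leaves of this binary tree are called *blocks*. For each interval $J$ of the tree, set $m_J=\lceil4(|J|/B)\ln n\rceil$, and let $L=m_{[n]}$. There are $O(n/B)$ blocks, and
$$L\le\sum_Jm_J=\tilde O(n/B).\tag{7}$$
The *thresholds* of a block $I$ are the values $\hat c_i$ with $i\in I$. A path is *$I$-sparse* if it has no arc in $I$ and at most $m_J$ arcs in every ancestor $J$ of $I$.

**Lemma 3.** *Given a node $u$ and an integer $1\le\ell\le2L$, one can compute, in total time $\tilde O(\ell n^2/B)$, a list of affine functions of $\theta$ for every block $I$, node $y$ and $0\le h\le\ell$. At every threshold $\theta$ of $I$, the list has two properties.*

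*(i) Each function equals the $w_\theta$-weight of some $u$–$y$ walk with $h$ arcs.*

*(ii) If an $I$-sparse path has minimum $w_\theta$-weight among the $u$–$y$ walks with $h$ arcs, then some function equals its weight.*

*Proof.* We work in the layered graph with nodes $v=(y,h)$ and source $(u,0)$. It has $O(\ell n)$ nodes and arcs.

*Reference walks.* Let $J$ be a non-leaf interval. Choose $\theta_J$ strictly between the deviations of its left and right children. For each $v$, compute a walk $Q$ to $v$ of minimum $w_{\theta_J}$-weight among those with at most $m_J$ arcs in $J$. Record $e_J(v)=\eta_{\theta_J}(Q)$. Adding the number of arcs in $J$ to the state does this for all $v$ in time $O(m_J\ell n)$. By (7), the total time is $\tilde O(\ell n^2/B)$.

Let $\theta=\hat c_i$ with $i\in J$. Suppose that $Z$ is a $w_\theta$-optimal walk to $v$ and has at most $m_J$ arcs in $J$. We claim that
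$$\begin{aligned}\eta_\theta(Z)&\le e_J(v)+2m_J&&\text{if }\theta<\theta_J,\\ \eta_\theta(Z)&\ge e_J(v)-2m_J&&\text{if }\theta>\theta_J.\end{aligned}\tag{8}$$
Indeed, $w_\theta(Z)\le w_\theta(Q)$ and $w_{\theta_J}(Z)\ge w_{\theta_J}(Q)$. If $\theta>\theta_J$, comparing derivatives gives a point $\sigma\in(\theta_J,\theta)$ with $\eta_\sigma(Z)\ge\eta_\sigma(Q)$. Between $\theta_J$ and $\theta$, each of the two counts changes by at most $m_J$. This proves the second inequality. The first follows in the same way.

*Slope ranges.* For each $v$, define integer intervals $S_J(v)$, starting from $S_{[n]}(v)=\{0,\dots,\ell\}$. The left child of $J$ keeps the elements of $S_J(v)$ that are at most $e_J(v)+2m_J$. The right child keeps those that are at least $e_J(v)-2m_J$. If $Q$ does not exist, both children receive the empty set.

The two children share at most $4m_J+1$ elements. Summing over the tree gives
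$$\sum_{\text{blocks }I}|S_I(v)|\le\ell+1+\sum_J(4m_J+1)=\tilde O(n/B).\tag{9}$$
Thus only $\tilde O(1)$ slopes remain per block on average.

*Lists.* Fix a block $I$ and delete its arcs. At the thresholds of $I$, a remaining arc $i$ has weight $F_i-j_i\theta$. Here $(j_i,F_i)=(0,\bar c_i)$ if $i$ precedes $I$, and $(j_i,F_i)=(1,\bar c_i+\hat c_i)$ if $i$ follows $I$. Set $F((u,0),0)=0$. For the other nodes $v$ and for $j\in S_I(v)$, compute
$$F(v,j)=\min_{i=(v',v)}\big(F(v',j-j_i)+F_i\big),$$
where missing entries are $+\infty$. The list of $v$ consists of the functions $F(v,j)-j\theta$ with $F(v,j)$ finite. By (9), each arc of the layered graph is examined $\tilde O(n/B)$ times over all blocks.

Property (i) holds by construction. For (ii), every prefix of an optimal $I$-sparse path is itself $I$-sparse and optimal for its end $v$. By (8), its count $\eta_\theta$ lies in $S_I(v)$. The recursion therefore considers the whole path. By (i), it cannot return a smaller weight. □

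*Proof of Theorem 5.* Paths have fewer than $|V|$ arcs, so only the indices $j<|V|$ are needed in (2). The case $\theta=0$ takes one shortest path computation. For the other pairs $(\theta,j)$, write $\lambda=\theta\gamma_j^1\ge0$. Fix a pair $(\theta^*,j^*)$ that is best among them. Let $Z^*$ be a simple shortest path for its arc weights $w_{\theta^*}+\lambda^*$, and let $I^*$ be the block of $\theta^*$.

For every pair we compute an upper bound on the $s$–$t$ distance. We show that, with high probability, the bound is exact at $(\theta^*,j^*)$. Substituting these bounds in (2) then gives $z$ and an optimal pair. One more shortest path computation gives an optimal solution.

*Sampling.* For each interval $J$, sample each of its arcs independently with probability $\min(1,B/|J|)$. For a block $I$, let $A_I$ be the union of the samples of $I$ and of its ancestors. In particular, $I\subseteq A_I$. Let $Y_I$ consist of $s$, $t$ and the ends of the arcs in $A_I$.

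For each power of two $\ell\le\min(L,|V|)$, form $H_\ell$ by sampling each node independently with probability $\min(1,4\ln n/\ell)$. By Chernoff bounds, with high probability $|A_I|=\tilde O(B)$ and $|H_\ell|=\tilde O(|V|/\ell)$ for all $I$ and $\ell$. We abort if these size bounds fail.

A fixed path with more than $m_J$ arcs in $J$ avoids the sample of $J$ with probability at most $n^{-4}$. A fixed path with at least $\ell$ arcs avoids $H_\ell$ with probability at most $n^{-4}$. Take a union bound over the $O(n^2)$ subpaths of $Z^*$, the ancestors of $I^*$ and the values of $\ell$. With high probability:

* deleting $A_{I^*}$ splits $Z^*$ into $I^*$-sparse pieces with ends in $Y_{I^*}$;
* each piece with between $\ell$ and $2\ell-1$ arcs contains a node of $H_\ell$.

*Tables.* For every $\ell$ and $u\in H_\ell$, apply Lemma 3 with length bound $2\ell$ to the graph and to its reverse. This takes time
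$$\sum_\ell\tilde O(|V|/\ell)\cdot\tilde O(\ell n^2/B)=\tilde O(|V|n^2/B).$$
For each block $I$ and $y\in Y_I$, compute the lower envelopes of the lists of $y$ and evaluate them at the thresholds of $I$. Denote the values by $D_\theta(u,y,h)$ and $D_\theta(y,u,h)$; we suppress their dependence on $\ell$. The envelopes take near-linear time in the lengths of the lists. The evaluations take $\tilde O(|V|nB)$ time in total.

*Combination.* For a threshold $\theta$ of $I$ and for $y,y'\in Y_I$, define
$$d_\theta(y,y';\lambda)=\min_{\ell,\ u\in H_\ell}\Big[\min_{h\le2\ell}\big(D_\theta(y,u,h)+\lambda h\big)+\min_{h\le2\ell}\big(D_\theta(u,y',h)+\lambda h\big)\Big].$$
Each finite bracket is a sum of two concave piecewise affine functions of $\lambda$ with $O(\ell)$ pieces. It is therefore the minimum of $O(\ell)$ affine functions, which can be found in time $\tilde O(\ell)$. Thus $d_\theta(y,y';\cdot)$ is the lower envelope of $\tilde O(|V|)$ affine functions. It can be evaluated at all the required values of $\lambda$ in time $\tilde O(|V|)$.

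For each $(\theta,j)$, run Dijkstra's algorithm on the node set $Y_I$. Use the lengths $d_\theta(y,y';\lambda)$, together with the arcs of $A_I$ at their true weights. All lengths are non-negative, and each run takes time $\tilde O(B^2)$. The combination step takes $\tilde O(|V|nB^2)$ time in total.

*Correctness and running time.* By Lemma 3(i), every finite distance found is the weight of an actual walk, so it is an upper bound.

Now consider a piece of $Z^*$ with at least one arc, and split it at its node of $H_\ell$. Both parts are $I^*$-sparse and have fewer than $2\ell$ arcs. They are shortest for $w_{\theta^*}+\lambda^*$. Hence each has minimum $w_{\theta^*}$-weight among the walks with the same ends and the same number of arcs. By Lemma 3(ii), the length $d_{\theta^*}(y,y';\lambda^*)$ between the ends of the piece is at most its weight. The distance computed at $(\theta^*,j^*)$ is therefore exact.

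The total time is $\tilde O(|V|n^2/B+|V|nB^2)=\tilde O(|V|n^{5/3})$. □

## 6. Conclusion

Replacing a constant budget by the square-root budget raises the number of solver calls from $O(n)$ to $\Theta(n^2)$. Under the hypotheses of Table 1, the quadratic overhead is also optimal, up to subpolynomial factors, for directed cuts and for general dynamic programs. For shortest paths it can be reduced by a factor of about $n^{1/3}$.

Two questions remain open. For shortest paths of unrestricted depth, we leave a gap between the conditional lower exponent $5/2$ and the upper exponent $8/3$. Also, our results do not cover the budget that Poss derives from the sharper binomial bound of Bertsimas and Sim (2004).

## Appendix A. Proof of Lemma 1

(i) Set $q_i(k)=\alpha(r(\kappa+k))/r$ and $u_i=r(\kappa+k_i)$. If $\bar u$ is the mean of the $u_i$, then
$$D=\alpha(\bar u)-\frac1r\sum_i\alpha(u_i).$$
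This is zero when the $k_i$ are equal. Otherwise two of the $u_i$ differ by at least $r$, so their variance is at least $r/2\ge1$. On $[r\kappa,2r\kappa]$ we have $-\alpha''\ge\frac K4(2r\kappa)^{-3/2}$. Taylor's formula at $\bar u$ gives
$$D\ge\tfrac K8(2r\kappa)^{-3/2}=\Omega(N^{-15/8}),$$
which exceeds $N^{-2}$ for large $N$.

(ii) We index the counter by pairs $(j,x)$. The index $j$ selects a step of $\gamma=\lceil\alpha\rceil$, and $x$ is an offset that cancels at the end of that step.

Let $\Delta_0$ be a large integer depending only on $K$. Let $j$ range over the multiples of $\Delta_0$ in $[G,2G]$, and let $x$ range over the integers in $[0,G/K^2]$. Choose $G=\Theta(\sqrt N)$ so that there are at least $N$ pairs, and keep $N$ of them. With $t_j=\lfloor j^2/K^2\rfloor$, define
$$\begin{aligned}n_1(j,x)&=\lfloor t_j/2\rfloor+x,&\qquad q_1(j,x)&=\frac j2+\frac{K^2x}{2j},\\ n_2(j,x)&=\lceil t_j/2\rceil-x,&q_2(j,x)&=\frac j2-\frac{K^2x}{2j}.\end{aligned}$$
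All $n_i$ are $\Theta(N)$. Consider the indices $(j,x)$ and $(j',x')$. Write $y=x-x'$, so that $K^2|y|\le G$.

Suppose first that $j=j'$. Then $D=\gamma(t_j+y)-j-K^2y/(2j)$. If $y>0$, then $\gamma(t_j+y)\ge j+1$, so $D\ge1/2$. If $y\le0$, then for large $G$,
$$j^2\ge K^2(t_j+y)>j^2-K^2-j>(j-1)^2 .$$
Hence $\gamma(t_j+y)=j$ and $D=K^2|y|/(2j)$. This is zero for $y=0$ and at least $K^2/(4G)$ otherwise.

Suppose now that $\Delta=|j-j'|\ge\Delta_0$. Let $J=\sqrt{(j^2+j'^2)/2}$, which lies between $j$ and $j'$. The total cardinality $t=n_1(j,x)+n_2(j',x')$ satisfies $K^2t=J^2+K^2y+O(1)$. Therefore
$$\gamma(t)\ge\alpha(t)=J+\frac{K^2y}{2J}+O(1/G),$$
with constants depending only on $K$. Moreover,
$$J-\frac{j+j'}2=\frac{\Delta^2/4}{J+(j+j')/2}\ge\frac{\Delta^2}{16G},\qquad\Big|\frac{K^2x}{2J}-\frac{K^2x}{2j}\Big|\le\frac\Delta{2G}.$$
The second estimate also holds for $(j',x')$. Thus $D\ge(\Delta^2/16-\Delta-O(1))/G\ge1/G$ when $\Delta_0$ is large enough.

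In all cases, distinct indices give $D=\Omega(N^{-1/2})$, which exceeds $N^{-2}$ for large $N$. □
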